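\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CBC}{\mathcal{CBC}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{On a short proof of the solvability theorem for relaxed one-sided
Lipschitz inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rieger and Weth on the existence and
location of solutions of relaxed one-sided Lipschitz inclusions in Hilbert
spaces. It consists of one application of Brouwer's theorem to an explicit map
and involves no approximation. The same argument covers reflexive Banach
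spaces, separable or not, and yields the version for Gelfand triples.
\end{abstract}

{\bf Key words:} relaxed one-sided Lipschitz mapping, localization of
solutions, upper hemicontinuity, Brouwer's fixed point theorem.

{\bf AMS(MOS) subject classifications:} 47H04, 47H10, 49J53.

\section{Introduction}

Relaxed one-sided Lipschitz mappings originate in Donchev's work
\cite{Donchev:96} on differential inclusions. He later obtained surjectivity
results for such mappings $F$ when the one-sided constant is negative
\cite{Donchev:02,Donchev:04}. The question of where a solution of
$\bar y\in F(x)$ can be found was answered in $\R^d$ by Beyn and Rieger. In
\cite{BR:10} they placed a solution in a ball centered at a given point
$\tilde x$, and in \cite{BR:15} they replaced this ball by one of half the
radius that has $\tilde x$ on its boundary. Related finite-dimensional results
can be found in \cite{CFK,EMR}.

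Rieger and Weth \cite{RW} carried the sharper localization over to separable
Hilbert spaces. Their proof is a Galerkin method on top of the theorem from
\cite{BR:15}, which in turn is obtained as a limit of Kakutani fixed point
problems. We know of no other proof of their result in the literature. For
single-valued maps in $\R^d$, the localization also follows from a recent
theorem of Nguyen and Doan \cite[Theorem B]{ND} on sign conditions whose base
point lies on the boundary of a convex set. That paper works with variational
inequalities and degree theory, and it discusses set-valued and
infinite-dimensional variants as well.

\medskip

The proof given here starts from Thales' theorem. After a normalization, we
look for a zero of $F$ in the ball with diameter $[0,\tilde y]$, where
$\tilde y\in F(0)$. For any direction $v$, the projection $q(v)$ of $\tilde y$
onto the ray through $-v$ lies on the boundary of this ball, and the one-sided
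Lipschitz condition at $q(v)$ provides some $y\in F(q(v))$ with $(y,v)\ge0$.
If $F$ had no zero in the ball, we could choose directions $p(x)$,
continuously and within a finite-dimensional subspace, such that $(y,p(x))<0$
for all $y\in F(x)$. Then $q\circ p$ would have no fixed point, contrary to
Brouwer's theorem.

The construction of $p$, by gluing finitely many separating directions, is a
classical device of Browder \cite{Browder} and Fan \cite{Fan}; see also
\cite{Terkelsen} and \cite[Chapter 3]{AF}. Composing such a map with a
continuous reply is familiar from minimax theorems with decision rules
\cite[Chapter 8]{Aubin}, and the description of the ball by a quadratic
inequality is taken from \cite{BR:15}. Our contribution is the choice of the
reply $q$, which allows this device to deliver existence and the sharp
localization at once.

Section \ref{sec:prelim} fixes the notation and states the three textbook
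facts that we use. The theorem of Rieger and Weth is proved in Section
\ref{sec:main}, which ends with a comparison of the two proofs. In Section
\ref{sec:variant} we read off a version for reflexive spaces and recover the
result of \cite{RW} on Gelfand triples.

\section{Preliminaries} \label{sec:prelim}

Let $X$ be a real reflexive Banach space, and write $\langle y,x\rangle$ for
the value of $y\in X^*$ at $x\in X$. In Section \ref{sec:main}, the space is a
Hilbert space identified with its dual, so that the pairing becomes the scalar
product.

\begin{definition}
We write $B(x,R)$ for the closed ball with center $x$ and radius $R\ge0$, and
$\CBC(X)$ for the family of nonempty, closed, bounded, convex sets in $X$. The
excess of a set $M$ over a set $M'$ is $e(M,M'):=\sup_{x\in M}\dist(x,M')$,
and
\[\sigma(v,M):=\sup_{y\in M}\langle y,v\rangle,\qquad v\in X,\]
is the support function of $M\in\CBC(X^*)$. By a modulus we mean a function
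$\omega:[0,\infty)\to[0,\infty]$ with $\omega(0)=0$ that is nondecreasing or
continuous.
\end{definition}

\begin{definition}
Let $D\subset X$ be closed and convex. As in \cite{RW}, we say that
$F:D\to\CBC(X^*)$ is compactly upper hemicontinuous (c-uhc) if
\[\limsup_{k\to\infty}\sigma(v,F(x_k))\le\sigma(v,F(x))\]
whenever $v\in X$ and $x_k\rightharpoonup x$ weakly in $D$.
\end{definition}

The next lemma lists our tools, all of which can be found in
\cite[Chapter V]{DS}.

\begin{lemma} \label{lem:tools}
\begin{itemize}
\item[a)] If $M\in\CBC(X^*)$ and $0\notin M$, then $\sigma(v,M)<0$ for some
$v\in X\setminus\{0\}$.
\item[b)] Bounded, weakly sequentially closed subsets of $X$, and in
particular all sets in $\CBC(X)$, are weakly compact.
\item[c)] Every continuous self-map of a nonempty, compact, convex subset of a
finite-dimensional normed space has a fixed point.
\end{itemize}
\end{lemma}

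Part a) is the separation theorem and part c) is Brouwer's theorem. In the
separable setting of \cite{RW}, part b) holds because closed balls are compact
and metrizable in the weak topology. In general, it follows from the
Eberlein--\v Smulian theorem.

\section{The solvability theorem in Hilbert spaces} \label{sec:main}

Throughout this section, $V$ is a real Hilbert space with scalar product
$(\cdot,\cdot)$ and norm $\|\cdot\|$. The following result is
\cite[Theorem 9]{RW}, except that we need not assume that $V$ is separable or
that $F$ is bounded. Condition \eqref{rosl} is the relaxed one-sided Lipschitz
condition relative to the single point $(\tilde x,\tilde y)$ of the graph.

\begin{theorem} \label{thm:main}
Consider $\tilde x,\bar y\in V$, numbers $R>0$ and $l<0$, and a mapping
$F:B(\tilde x,R)\to\CBC(V)$.
\begin{itemize}
\item[a)] Assume that $F$ is c-uhc and that $\tilde y\in F(\tilde x)$
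satisfies $\|\bar y-\tilde y\|\le-lR$ and
\begin{equation} \label{rosl}
\forall x\in B(\tilde x,R)\ \exists y\in F(x):\quad
(y-\tilde y,x-\tilde x)\le l\|x-\tilde x\|^2.
\end{equation}
Then the inclusion $\bar y\in F(\bar x)$ has a solution
\[\bar x\in B\bigl(\tilde x+\tfrac1{2l}(\bar y-\tilde y),\,
-\tfrac1{2l}\|\bar y-\tilde y\|\bigr).\]
\item[b)] Let $\delta:=\dist(\bar y,F(\tilde x))$. Assume that $\omega$ is a
modulus, that $r\le\min\omega^{-1}(\delta)$, and that
$e(F(x),F(\tilde x))\le\omega(\|x-\tilde x\|)$ for all $x\in B(\tilde x,R)$
with $\|x-\tilde x\|\le r$. Then every solution $x\in B(\tilde x,R)$ of
$\bar y\in F(x)$ satisfies $\|x-\tilde x\|\ge r$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Part a), normalized case.} Let $\tilde x=\bar y=0$ and $l=-1$. We have
to find a zero of $F$ in
\[K:=B(\tfrac12\tilde y,\tfrac12\|\tilde y\|)
=\{x\in V:\|x\|^2\le(\tilde y,x)\}\subset B(0,R).\]
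For $v\in V\setminus\{0\}$, put
\[A(v):=\{x\in K:\sigma(v,F(x))\ge0\},\qquad
q(v):=\frac{\min\{(\tilde y,v),0\}}{\|v\|^2}\,v.\]
We claim that
\begin{equation} \label{key}
q(v)\in A(v).
\end{equation}
If $(\tilde y,v)\ge0$, this holds because $q(v)=0$ and $\tilde y\in F(0)$.
Otherwise, $x:=q(v)$ is a negative multiple of $v$ with
$\|x\|^2=(\tilde y,x)$. Thus $x\in K$, and \eqref{rosl} provides $y\in F(x)$
with $(y,x)\le(\tilde y,x)-\|x\|^2=0$. Hence $(y,v)\ge0$, which proves
\eqref{key}.

Suppose that $F$ has no zero in $K$. By Lemma \ref{lem:tools}a), no point
belongs to all the sets $A(v)$. Since $F$ is c-uhc, these sets are weakly
sequentially closed, and so they are weakly compact by Lemma
\ref{lem:tools}b). Therefore $A(v_1)\cap\dots\cap A(v_n)=\emptyset$ for
suitable $v_1,\dots,v_n$. Define a continuous map $p:K\to V$ by
\[p(x):=\sum_{i=1}^n\dist(x,A(v_i))\,v_i.\]
As $A(v_i)$ is nonempty and closed, the $i$-th coefficient is positive
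precisely when $\sigma(v_i,F(x))<0$, and for each $x\in K$ this happens for at
least one $i$. Consequently,
\[\sigma(p(x),F(x))\le\sum_{i=1}^n\dist(x,A(v_i))\,\sigma(v_i,F(x))<0.\]
This shows that $p(x)\ne0$ and $x\notin A(p(x))$, whereas
$q(p(x))\in A(p(x))\subset K$ by \eqref{key}. Thus $q\circ p$ is a continuous
self-map of $K\cap\spn\{v_1,\dots,v_n\}$ without a fixed point. This set is
compact and convex and contains $0$, so we have contradicted Brouwer's
theorem.

\medskip

\emph{Part a), arbitrary data.} Set
\[G(z):=-\tfrac1l\bigl(F(\tilde x+z)-\bar y\bigr),\qquad
y_0:=-\tfrac1l(\tilde y-\bar y)\in G(0).\]
Then $G$ is c-uhc on $B(0,R)$ and $\|y_0\|\le R$. Multiplying \eqref{rosl} by
$-1/l>0$ shows that the normalized case applies to $G$ and $y_0$. It gives a
zero $\bar z\in B(\frac12y_0,\frac12\|y_0\|)$ of $G$, and
$\bar x:=\tilde x+\bar z$ is the required solution.

\medskip

\emph{Part b).} Here we argue as in \cite{RW}. If $\bar y\in F(x)$ and
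$s:=\|x-\tilde x\|<r$, then $\delta\le e(F(x),F(\tilde x))\le\omega(s)$. But
$s<\min\omega^{-1}(\delta)$ forces $\omega(s)<\delta$, by monotonicity or by
the intermediate value theorem.
\end{proof}

\begin{remark} \label{rem:comparison}
The earlier proof of part a) has three layers. First, in
\cite[Lemma 2]{BR:15}, the values of a mapping on $\R^d$ are intersected with
half-spaces to form a new upper semicontinuous mapping $\Psi$. A step size
estimate allows Kakutani's theorem to be applied to a truncation of
$x\mapsto x+\alpha\Psi(x)$ on slightly enlarged balls, and a limit removes the
enlargement. Second, a mapping that is given only on a ball is extended to
$\R^d$ in a way that preserves the hypotheses, see \cite[Remark 3]{BR:15}.
Third, in \cite[Section 3]{RW}, the Galerkin projections of $F$ are shown to
be upper semicontinuous, and weak limits are taken of both the Galerkin
solutions and their residuals.

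None of these layers is needed above. The localization comes from
\eqref{key}, and the single formula for $p$ takes care of both the
multivaluedness of $F$ and the dimension of $V$.
\end{remark}

\begin{remark}
A tool of the strength of Brouwer's theorem is unavoidable, since that theorem
follows at once from the single-valued, finite-dimensional case of part a).
Indeed, let $g$ be a continuous self-map of $B(0,1)\subset\R^d$, and set
$g(x):=\max\{2-\|x\|,0\}\,g(x/\|x\|)$ for $\|x\|>1$. Fix $\tilde x$ with
$\|\tilde x\|=4$. Wherever $g(x)\ne0$ we have $\|x-\tilde x\|\ge2$, so that
$(g(x),x-\tilde x)\le\frac12\|x-\tilde x\|^2$ for all $x$. Hence part a)
applies to $F(x):=\{g(x)-x\}$ with $\tilde y=-\tilde x$, $\bar y=0$,
$l=-\frac12$ and $R=8$, and it yields $\bar x=g(\bar x)\in B(0,1)$.
\end{remark}

\section{A variant for reflexive spaces and Gelfand triples}
\label{sec:variant}

The proof above evaluates $F$ only on $K$, invokes \eqref{rosl} only on the
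boundary of $K$, and needs the Hilbert structure only to recognize $K$ as a
ball. It therefore establishes the following statement as well.

\begin{theorem} \label{thm:reflexive}
Let $X$ be a real reflexive Banach space, let $\tilde x\in X$,
$\tilde y,\bar y\in X^*$ and $l<0$, and put
\begin{equation} \label{K}
K:=\{x\in X:\langle\bar y-\tilde y,x-\tilde x\rangle\le l\|x-\tilde x\|^2\}.
\end{equation}
Let $F:K\to\CBC(X^*)$ be c-uhc with $\tilde y\in F(\tilde x)$. Assume that for
each $x$ with equality in \eqref{K}, some $y\in F(x)$ satisfies
$\langle y-\tilde y,x-\tilde x\rangle\le l\|x-\tilde x\|^2$. Then
$\bar y\in F(\bar x)$ for some $\bar x\in K$.
\end{theorem}

\begin{proof}
The same substitution as before reduces the claim to $\tilde x=0$, $\bar y=0$
and $l=-1$. Then $K=\{x:\|x\|^2\le\langle\tilde y,x\rangle\}$ is closed and
convex, and $0\in K\subset B(0,\|\tilde y\|)$. From the definition of $A(v)$
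and $q(v)$ onwards, the proof of the normalized case of Theorem
\ref{thm:main} applies word for word, with $X$ in place of $V$ and
$\langle\cdot,\cdot\rangle$ in place of $(\cdot,\cdot)$.
\end{proof}

Now let $V\subset H\subset V^*$ be a Gelfand triple of real Hilbert spaces
with $\|x\|_H\le c\|x\|_V$, and let $l_V<0$ and $l_H<-l_V/c^2$. Following
\cite[Section 4]{RW}, we equip $V$ with the equivalent scalar product
\[(x,x')_W:=-l_V(x,x')_V-l_H(x,x')_H.\]
The associated balls, dual norm and Riesz map are written $B_W$,
$\|\cdot\|_{W^*}$ and $J_W:V^*\to V$. We recover \cite[Theorem 11]{RW}.

\begin{corollary}
Let $F_V:B_W(\tilde x,R)\to\CBC(V^*)$ and $F_H:B_W(\tilde x,R)\to\CBC(H)$ be
c-uhc as mappings into $V^*$. Let $\tilde y=\tilde y_V+\tilde y_H$ with
$\tilde y_V\in F_V(\tilde x)$ and $\tilde y_H\in F_H(\tilde x)$, and let
$\bar y\in V^*$ satisfy $\|\bar y-\tilde y\|_{W^*}\le R$. Assume that each
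$x\in B_W(\tilde x,R)$ admits $y_V\in F_V(x)$ and $y_H\in F_H(x)$ with
\[\langle y_V-\tilde y_V,x-\tilde x\rangle\le l_V\|x-\tilde x\|_V^2,\qquad
(y_H-\tilde y_H,x-\tilde x)_H\le l_H\|x-\tilde x\|_H^2.\]
Then $\bar y\in F_V(\bar x)+F_H(\bar x)$ for some
$\bar x\in B_W\bigl(\tilde x-\frac12J_W(\bar y-\tilde y),
\frac12\|\bar y-\tilde y\|_{W^*}\bigr)$.
\end{corollary}

\begin{proof}
The embedding $H\subset V^*$ is weakly continuous, so $F_V(x)$ and $F_H(x)$
are convex and weakly compact in $V^*$. The same is then true of their sum
$F(x)$, and $F$ is c-uhc because support functions add. Take
$X=(V,\|\cdot\|_W)$ and $l=-1$. The set \eqref{K} is the ball in the
assertion, and it lies in $B_W(\tilde x,R)$. Adding the two inequalities gives
the remaining hypothesis of Theorem \ref{thm:reflexive}.
\end{proof}

\end{document}
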